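\documentclass[10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{hyp}[thm]{Hypothesis}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\A}{\mb{A}}
\newcommand{\B}{\mb{B}}
\newcommand{\D}{\mb{D}}
\newcommand{\I}{\mb{I}}
\newcommand{\K}{\mb{K}}
\newcommand{\bP}{\mb{P}}
\newcommand{\Q}{\mb{Q}}
\newcommand{\U}{\mb{U}}
\newcommand{\x}{\mb{x}}
\newcommand{\y}{\mb{y}}
\newcommand{\z}{\mb{z}}
\newcommand{\w}{\mb{w}}
\newcommand{\m}{\mb{m}}
\newcommand{\g}{\mb{g}}
\newcommand{\bu}{\mb{u}}
\newcommand{\br}{\mb{r}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\bom}{\boldsymbol{\omega}}

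\title{The Threshold for Efficiently Achieving the Cram\'er-Rao Bound in Gaussian Compressive Sampling at High SNR, Assuming Exponential Hardness of Labeled Non-Gaussian Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

Babadi, Kalouptsidis and Tarokh \cite{babadi,comment} showed that an exponential-time decoder attains the genie-aided Cram\'er-Rao bound for Gaussian matrices and linear sparsity. They asked whether an efficient estimator can do the same. We find the exact threshold for this question when the signal has i.i.d. sparse Gaussian-mixture entries and the noise level tends to zero after the dimension tends to infinity.

The converse is conditional. It assumes that a hidden direction whose first two conditional moments are Gaussian is exponentially hard to find from linearly many noisy labeled samples. From this assumption, which contains no numerical threshold, we prove by a reduction that no polynomial-time estimator has a smaller error than approximate message passing, for every regular prior and almost every noise level.

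\section{Introduction}

Consider the real compressive sampling model
\begin{equation}\label{model}
\y=\A\x+\mb{n},
\end{equation}
where $\A\in\mathbb{R}^{N\times M}$ has i.i.d. $\mathcal{N}(0,1/M)$ entries, $\mb{n}\sim\mathcal{N}(0,\sigma^2\I_N)$, and $\x$ has i.i.d. entries with a known law $\pi$. The three are independent. We take $N=\lfloor\delta M\rfloor$ and let $M\to\infty$ with $\pi$, $\delta>0$ and $\sigma>0$ fixed. In the sparse case an entry is nonzero with probability $1/\beta<1$, so the support $\mathcal{I}$ has about $L=M/\beta$ elements. We then write $\delta=1/(\alpha\beta)$, where $\alpha=\lim L/N\in(0,1)$.

When a genie reveals $\mathcal{I}$, the Cram\'er-Rao bound per coordinate is $\frac{\sigma^2}{M}\Tr(\A_\mathcal{I}^*\A_\mathcal{I})^{-1}$, where $*$ denotes the transpose. It converges to
\[
e_G:=\frac{\alpha\sigma^2}{1-\alpha}.
\]
The joint typicality decoder of \cite{babadi,comment} attains the bound without the genie, for sufficiently large amplitudes and $N>CL$, by searching over all supports. Wu and Verd\'u \cite{wv} showed that for every $\alpha<1$ the optimal estimator has limiting error $(1+o(1))e_G$ as $\sigma\to0$.

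The best known efficient estimator is approximate message passing (AMP) \cite{dmm,bm} with the posterior mean as its denoiser. Its error vanishes with $\sigma$ when $\delta$ exceeds a number $\delta(\pi)$, which can be much larger than $1/\beta$, and it does not vanish when $\delta<\delta(\pi)$. Krzakala et al. \cite{kmssz} and Donoho, Javanmard and Montanari \cite{djm} avoid this obstacle by redesigning the matrix. For Gaussian matrices, the obstacle is believed to stop every efficient estimator. This has been proved for convex penalized estimators \cite{cm} and for first-order methods \cite{cmw}. Low-degree lower bounds are known for detection at sublinear sparsity \cite{fp}, and for the AMP error in the spiked Wigner model \cite{fjsw}.

Reductions apply to all efficient estimators. Those of \cite{zwj,kkmr,bdt} use worst-case or strongly correlated matrices. The lattice-based reductions of \cite{gvv} use ill-conditioned matrices, or a regime in which the signal is not identifiable. We know of no published reduction that reaches the AMP error in the model (\ref{model}).

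We construct such a reduction from a labeled form of non-Gaussian component analysis \cite{dks,dplb}. It has two parts. First, after conditioning on many AMP iterations, the unexplored part of $\A$ is essentially a Gaussian matrix whose variance is reduced along the error vector of AMP. The conditioning technique is due to Bolthausen \cite{bolt} and Bayati and Montanari \cite{bm}. Second, we generate such a matrix without knowing the error vector, by rotating a fresh Gaussian matrix onto the given samples. Planting by rotation was used by Bandeira, Kunisky and Wein \cite{bkw} in a rotationally invariant problem. Here the coordinates of the error have unequal known variances, so only block rotations are available. The main new step is an exact matching of the Gram matrices of all blocks that does not bias the planted vector.

Section \ref{sec:main} states the hardness assumption and the main result, and Section \ref{sec:proof} contains the proof.

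\section{Main Result}\label{sec:main}

Let $X\sim\pi$ and $R=X+Z/\sqrt{s}$, with $Z\sim\mathcal{N}(0,1)$ independent of $X$. Let $f_s(r)$ and $v_s(r)$ be the mean and variance of $X$ given $R=r$, and let $\mmse(s):=\E v_s(R)$. We have $f_s'=sv_s$ and $\mmse'(s)=-\E v_s(R)^2$ \cite{gwsv}.

\begin{defn}
The law $\pi$ is \emph{regular} if it is sub-Gaussian and, for each $s>0$, there is $c_0>0$ with the following property. For all $r$, we have $v_s(r)\le1/c_0$, and the law of $X$ given $R=r$ dominates $c_0$ times Lebesgue measure on $[f_s(r)-1,f_s(r)+1]$.
\end{defn}

Let $\mathcal{P}_\beta$ consist of the laws that are zero with probability $1-1/\beta$ and are otherwise a finite mixture of Gaussians with a common positive variance. The Bernoulli-Gaussian law is an example. These laws are regular (Lemma \ref{lem:split}), and they are weakly dense among all laws with $\pi(\{0\})\ge1-1/\beta$.

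Let $s_\infty$ be the smallest positive solution of
\begin{equation}\label{fixed}
s\big(\sigma^2+\mmse(s)\big)=\delta ,
\end{equation}
and let $E_\infty:=\mmse(s_\infty)$, which is the limiting error of AMP. Define
\[
\delta(\pi):=\sup_{s>0}s\,\mmse(s),\qquad
\mathcal{R}(p):=\sup\big\{\mmse_\pi(1):\ \pi(\{0\})\ge1-p\big\}.
\]
The number $\mathcal{R}(p)$ is the minimax risk for estimating a normal mean that is nonzero with probability at most $p$. It was identified as the minimax phase transition of AMP in \cite{djohnm}.

\begin{defn}[Hidden Direction Problem]\label{def:hd}
Fix $\eta,\gamma\in(0,1)$ and a random pair $(W,\Lambda)\in\mathbb{R}\times\mathbb{R}^2$ such that $W$ is sub-Gaussian and
\begin{equation}\label{match}
\E[W\mid\Lambda]=0,\qquad \E[W^2\mid\Lambda]=1.
\end{equation}
Let $d=\lfloor\gamma M\rfloor$. Draw independently a uniform unit vector $\bth\in\mathbb{R}^d$, i.i.d. copies $(w_i,\lambda_i)_{i\le M}$ of $(W,\Lambda)$, and standard Gaussian $\g\in\mathbb{R}^M$ and $\mb{G}\in\mathbb{R}^{M\times d}$. The problem is to estimate $\bth$ from the labels $(\lambda_i)$ and the matrix
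\begin{equation}\label{base}
\B=\big(\sqrt{1-\eta}\,\w+\sqrt{\eta}\,\g\big)\bth^*+\mb{G}(\I-\bth\bth^*).
\end{equation}
\end{defn}

\begin{hyp}\label{hyp}
For every problem in Definition \ref{def:hd}, every $\xi>0$, and every randomized polynomial-time algorithm with unit output $\hat\bth$,
\[
\limsup_{M\to\infty}\frac1M\log\PP\big(|\langle\hat\bth,\bth\rangle|\ge\xi\big)<0 .
\]
\end{hyp}

Algorithms work with exact real numbers. They may perform standard matrix factorizations, sample from Gaussian laws and from $\pi$, and evaluate $f_s$ and $\mmse$.

Hypothesis \ref{hyp} is unproved. It is an exponential form, at linear sample size, of the hardness expected for non-Gaussian component analysis \cite{dks} and for single-index models of generative exponent at least three \cite{dplb}. The noise $\eta$ excludes the lattice algorithms that solve some noiseless instances \cite{zswb}.

We say that the Cram\'er-Rao bound is \emph{efficiently achievable} for $\pi\in\mathcal{P}_\beta$ if, for every $\xi>0$ and every sufficiently small fixed $\sigma$, some polynomial-time estimator satisfies $\limsup_M\frac1M\E\|\hat\x-\x\|^2\le(1+\xi)e_G$. The estimator may depend on $\pi$, $\delta$, $\sigma$ and $\xi$.

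\begin{thm}[Main Theorem]\label{main}
Consider the model (\ref{model}) and assume Hypothesis \ref{hyp}.
\begin{itemize}
\item[(i)] Let $\pi$ be regular and suppose that
\begin{equation}\label{stable}
s_\infty^2\,|\mmse'(s_\infty)|<\delta ,
\end{equation}
which holds for almost every $\sigma$. Then for every polynomial-time estimator and every $\xi>0$,
\[
\PP\Big(\tfrac1M\|\hat\x-\x\|^2\le E_\infty-\xi\Big)\longrightarrow0 .
\]
\item[(ii)] Let $\pi\in\mathcal{P}_\beta$. If $\delta>\delta(\pi)$, the Cram\'er-Rao bound is efficiently achievable. If $\delta<\delta(\pi)$, there is $e_0>0$ such that, for every fixed $\sigma>0$, every polynomial-time estimator has $\liminf_M\frac1M\E\|\hat\x-\x\|^2\ge e_0$.
\item[(iii)] The Cram\'er-Rao bound is efficiently achievable for every $\pi\in\mathcal{P}_\beta$ if
\[
1/\alpha>\beta\,\mathcal{R}(1/\beta).
\]
If $1/\alpha<\beta\,\mathcal{R}(1/\beta)$, there is $\pi\in\mathcal{P}_\beta$ for which it is not.
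\end{itemize}
\end{thm}

The achievability statements follow from known results and do not use the hypothesis. The new content is (i) and the resulting converses.

The function $\mathcal{R}$ is concave, $\mathcal{R}(1)=1$, and $\mathcal{R}(p)\sim2p\log(1/p)$ as $p\to0$ \cite{dj}. Hence the threshold $\beta\mathcal{R}(1/\beta)$ for $N/L$ exceeds one for every $\beta>1$ and grows like $2\log\beta$. Under the hypothesis, every sparsity level therefore has a range of $N/L$ in which, for some prior, the bound is achievable but not efficiently achievable.

The order of limits is that of \cite{wv}. The theorem does not cover a signal-to-noise ratio (SNR) that grows polynomially with $M$, as it does in \cite{babadi}.

\medskip
\textbf{Remark.} The standard low-degree calculation gives evidence for Hypothesis \ref{hyp}. Compare (\ref{base}) with a Gaussian $\B$ independent of the labels. The part of the likelihood ratio of degree $k$ in $\B$ has squared norm equal to $\E\langle\bth,\bth'\rangle^k$ times the coefficient of $t^k$ in $(1+\sum_{j\ge3}a_jt^j)^M$. Here $\bth'$ is an independent copy of $\bth$, and $0\le a_j\le C^j$ by sub-Gaussianity. The terms $j=1,2$ vanish by (\ref{match}). For $k\le M$, evaluating the series at $t=c(k/M)^{1/3}$ and using $\E\langle\bth,\bth'\rangle^k\le(k/d)^{k/2}$ bounds the squared norm by $(C'(k/M)^{1/6})^k$. The sum of these bounds stays bounded up to a degree proportional to $M$. We do not use this fact below.

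\section{Proof of the Main Theorem}\label{sec:proof}

Except in the first claim of Lemma \ref{lem:split} and the proofs of (ii) and (iii), we fix a regular $\pi$ satisfying (\ref{stable}). The symbols $R$, $f$ and $v$ then refer to $s=s_\infty$. Constants $c,C>0$ may change from line to line. They never depend on $M$, on the number $T$ of AMP iterations, or on the tolerances $\epsilon$, $b$ and $\Delta$ introduced below. We write ``w.h.p.'' for ``with probability tending to one.'' Matrix norms are spectral norms.

We first choose the hidden direction problem. An additional label makes the posterior variance take finitely many values without changing the posterior mean.

\begin{lem}\label{lem:split}
(a) Every law in $\mathcal{P}_\beta$ is regular.

(b) There is a random variable $V$, jointly distributed with $(X,R)$ and taking finitely many positive values, such that
\[
\E[X\mid R,V]=f(R),\qquad \operatorname{Var}(X\mid R,V)=V,\qquad \delta\,\E V^2<(\sigma^2+\E V)^2 .
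\]
\end{lem}

\begin{proof}
(a) The posterior consists of an atom at zero and Gaussian components of a fixed variance. The means of these components are $O(1+|r|)$ and are within $O(1)$ of each other. The weight of the atom is continuous in $r$, less than one, and at most $Ce^{-cr^2}$. Therefore this weight is bounded away from one, all component means are within $O(1)$ of $f_s(r)$, and the atom contributes $O(1)$ to the variance. Both conditions follow.

(b) Fix $0<h\le c_0/4$. Given $R=r$, round $v(r)$ at random to an adjacent multiple $V$ of $h$, so that $\E[V\mid R=r]=v(r)$. Regularity gives $2c_0/3\le v(r)\le1/c_0$, so $V$ takes finitely many positive values.

Let $q(t)=\frac{15}{8}(3t^2-1)$ on $[-1,1]$ and $q=0$ elsewhere. Then $\int q=\int tq=0$, $\int t^2q=1$ and $|q|<4$. Given $(R,V)$, draw $X$ from its posterior given $R$ plus the signed measure
\[
(V-v(R))\,q(x-f(R))\,dx .
\]
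By regularity this is a probability measure. It has mean $f(R)$ and variance $V$, and averaging over $V$ restores the original posterior. Finally, $\E V=E_\infty$ and $\E V^2\le\E v(R)^2+h^2$. The last claim follows from (\ref{fixed}) and (\ref{stable}) for small $h$.
\end{proof}

We use Definition \ref{def:hd} with
\[
W=(X-f(R))/\sqrt V,\qquad \Lambda=(R,V).
\]
Let $v_1,\dots,v_J$ be the values that $V$ takes with positive probability, and let $v_{\max}$ be the largest. Fix $\kappa>0$ such that $\PP(V=v_j)\ge2\kappa$ for all $j$ and $\delta\E V^2\le(1-2\kappa)(\sigma^2+\E V)^2$.

For an $M\times M$ diagonal matrix $\D$ with entries in $\{v_1,\dots,v_J\}$, put
\[
\bar E=\frac{\Tr\D}{M},\qquad \bar s=\frac{\delta}{\sigma^2+\bar E},\qquad \chi=\frac{\bar s^2\Tr\D^2}{\delta M}.
\]
Block $j$ consists of the $M_j$ coordinates on which $\D$ equals $v_j$. We call $\D$ \emph{admissible} if $\chi\le1-\kappa$ and $M_j\ge\kappa M$ for all $j$. A subscript $j$ on a bold symbol selects the rows in block $j$. Let
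\[
\mathcal{S}_\epsilon=\big\{\w:\ \big|\|\w_j\|^2-M_j\big|\le\epsilon M_j\ \text{ for all } j\big\}.
\]

Let $\Phi$ be the law of the matrix in (\ref{model}). Let $\Gamma_{\bu,\brho}$ be the conditional law of that matrix given $\A\bu+\mb{n}=\brho$. With $\tau_\bu^2=\sigma^2+\|\bu\|^2/M$,
\begin{equation}\label{gamma}
\frac{d\Gamma_{\bu,\brho}}{d\Phi}(\A)=\Big(\frac{\tau_\bu^2}{\sigma^2}\Big)^{N/2}\exp\Big(\frac{\|\brho\|^2}{2\tau_\bu^2}-\frac{\|\brho-\A\bu\|^2}{2\sigma^2}\Big).
\end{equation}
Equivalently, $\Gamma_{\bu,\brho}$ is the law of
\begin{equation}\label{sample}
\A_0\mb{H}_\bu+\frac{\brho\bu^*}{M\tau_\bu^2},\qquad\text{where }\A_0\sim\Phi,\quad \mb{H}_\bu=\Big(\I-\frac{\bu\bu^*}{M\tau_\bu^2}\Big)^{1/2}.
\end{equation}
The reduction will simulate $\Gamma_{\bu,\mb{0}}$ using the matrix
\[
\K(\A):=\I+\D^{1/2}\big(\sigma^{-2}\A^*\A-\bar s\I\big)\D^{1/2}.
\]
Let $C_0=3+\sqrt\delta$, and let $c_1$ be the constant in the next lemma. Define $\mathcal{G}_\epsilon$ as the set of matrices $\A$ satisfying
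\begin{gather}
\|\A\|\le C_0,\qquad \K(\A)\succeq c_1\I,\label{g1}\\
\big|\Tr(\K(\A)^{-1})_{jj}-M_j\big|\le\epsilon M_j\quad\text{for all }j,\label{g2}\\
\tfrac1M\log\det\K(\A)\ge\delta\log(1+\bar E/\sigma^2)-\bar s\bar E-\epsilon,\label{g3}
\end{gather}
where $(\cdot)_{jj}$ denotes a diagonal block. Under (\ref{g1}) we also have $\K(\A)\preceq C_1\I$, with $C_1:=1+v_{\max}C_0^2/\sigma^2$.

\begin{lem}\label{lem:rmt}
There are $c_1,\epsilon_1>0$ such that the following holds for each fixed $\epsilon\in(0,\epsilon_1]$. Let $\D$ be admissible, $\w\in\mathcal{S}_\epsilon$, $\bu=\D^{1/2}\w$, and $\|\bu'-\bu\|+\|\brho\|\le\epsilon_1\sqrt M$. Then $\Gamma_{\bu',\brho}(\mathcal{G}_\epsilon)\to1$, uniformly over these choices.
\end{lem}

\begin{proof}
By passing to subsequences, it suffices to treat a sequence of choices along which each $M_j/M$ converges.

\emph{The smallest eigenvalue.} We show that $\K(\A_0\mb{H}_\bu)\succeq2c_1\I$ w.h.p., both for the given $\bu$ and for $\bu=\mb{0}$. We use Gordon's comparison inequality in the following form \cite{toh}. For a compact set $S$, a continuous $\psi$, and independent standard Gaussian $\g\in\mathbb{R}^N$ and $\mb{h}\in\mathbb{R}^M$,
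\[
\PP\Big(\min_{\z\in S}\{\|\A_0\z\|-\psi(\z)\}<0\Big)\le2\,\PP\Big(\min_{\z\in S}\Big\{\frac{\|\g\|\|\z\|+\langle\mb{h},\z\rangle}{\sqrt M}-\psi(\z)\Big\}\le0\Big).
\]
Take $\z=\mb{H}_\bu\D^{1/2}\bom$ and $\psi=\sigma(\bar s\,\bom^*\D\bom-1+2c_1)^{1/2}$, where $\bom$ ranges over the unit vectors for which the radicand is nonnegative. For all other unit vectors, $\bom^*\K\bom\ge2c_1$ holds trivially.

Let $t=\min\{\kappa/(2v_{\max}),\bar s/2\}$ and
\[
E'=\frac{\delta}{\bar s-t}-\sigma^2\ \ge\ \bar E+\frac{t\delta}{\bar s^2}.
\]
For $k\ge0$ and real $l$, the Cauchy-Schwarz inequality gives $(k+l)_+^2/\sigma^2\ge k^2/(\sigma^2+E')-l^2/E'$. Apply this with $k=\|\g\|\|\z\|/\sqrt M$ and $l=\langle\mb{h},\z\rangle/\sqrt M$. Since $\|\g\|^2/M\to\delta$, it suffices to show that w.h.p.
\begin{equation}\label{form}
\I-t\D-\mb{p}\mb{p}^*-\mb{q}\mb{q}^*\succeq3c_1\I,\qquad
\mb{p}=\sqrt{\frac{\bar s-t}{M\tau_\bu^2}}\,\D^{1/2}\bu,\quad \mb{q}=\frac{\D^{1/2}\mb{H}_\bu\mb{h}}{\sqrt{ME'}}.
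\end{equation}
Put $\mb{R}=(\I-t\D)^{-1}$, so that $\|\mb{R}\|\le(1-\kappa/2)^{-1}$. Up to terms that vanish in probability, $\mb{p}^*\mb{R}\mb{q}=0$ and
\[
\mb{p}^*\mb{R}\mb{p}\le\frac{\chi+C\epsilon}{1-\kappa/2},\qquad
\mb{q}^*\mb{R}\mb{q}=\frac{\Tr(\D\mb{R})}{ME'}\le\frac{\bar E+(1-\kappa/2)\,t\delta/\bar s^2}{\bar E+t\delta/\bar s^2}.
\]
Both bounds are at most $1-2c$ when $\epsilon_1$ is small. Hence the matrix on the left of (\ref{form}) dominates $c\,\mb{R}^{-1}$ w.h.p. This proves (\ref{form}) for a suitable $c_1$.

\emph{Traces and determinant.} Let $\mb{L}=\D^{-1}+\sigma^{-2}\A_0^*\A_0$. We use the following deterministic equivalent \cite{rm}. For $z<0$ and deterministic $\boldsymbol{\Theta}$ of bounded norm,
\[
\frac1M\Tr\boldsymbol{\Theta}\Big[(\mb{L}-z\I)^{-1}-\Big(\D^{-1}+\big(\tfrac{\delta}{\sigma^2+g}-z\big)\I\Big)^{-1}\Big]\to0
\]
in probability, where $g$ is the unique positive number that equals the normalized trace of the second inverse. For $t\ge0$ define
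\[
g_k(t)=\tfrac1M\Tr(\D^{-1}+t\I)^{-k},\qquad z(t)=\frac{\delta}{\sigma^2+g_1(t)}-t .
\]
Then $z(0)=\bar s$ and $z'=\delta g_2/(\sigma^2+g_1)^2-1$. The ratio $g_2/(\sigma^2+g_1)^2$ decreases in $t$, because $g_2^2\le g_1g_3$. Thus $z'\le\chi-1<0$, and $z(t)\le\bar s$ for all $t\ge0$.

For large $t$ we have $z(t)<0$, so
\begin{equation}\label{equiv}
\tfrac1M\Tr\boldsymbol{\Theta}\big[(\mb{L}-z(t)\I)^{-1}-(\D^{-1}+t\I)^{-1}\big]\to0 .
\end{equation}
The first part of the proof gives $\mb{L}\succeq(\bar s+c)\I$ w.h.p. On this event the left side of (\ref{equiv}) is analytic and uniformly bounded in a complex neighborhood of any interval $[0,t_1]$. Vitali's theorem, applied along almost surely convergent subsequences, extends (\ref{equiv}) to all $t\ge0$, locally uniformly. At $t=0$ we have $\mb{L}-\bar s\I=\D^{-1/2}\K(\A_0)\D^{-1/2}$. Taking block projections for $\boldsymbol{\Theta}$ gives $\Tr(\K(\A_0)^{-1})_{jj}=M_j+o(M)$.

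Next compare $\frac1M\log\det(\mb{L}-z(t)\I)$ with
\[
\frac1M\log\det(\D^{-1}+t\I)+\delta\log\Big(1+\frac{g_1(t)}{\sigma^2}\Big)-\frac{\delta g_1(t)}{\sigma^2+g_1(t)} .
\]
The latter has derivative $-z'g_1$. By (\ref{equiv}), the former has derivative $-z'g_1+o(1)$. Both equal $\log t+O(1/t)$ as $t\to\infty$, so their difference at $t=0$ tends to zero. Thus $\A_0$ satisfies (\ref{g2}) and (\ref{g3}) w.h.p. with $\epsilon/2$ in place of $\epsilon$.

\emph{Perturbation.} Represent $\A\sim\Gamma_{\bu',\brho}$ by (\ref{sample}). W.h.p. $\|\A-\A_0\mb{H}_\bu\|\le C\epsilon_1$, which gives (\ref{g1}) when $\epsilon_1$ is small. The matrix $\A-\A_0$ has rank at most one, so $\K(\A)-\K(\A_0)$ has rank at most two. Both $\K(\A)$ and $\K(\A_0)$ have spectrum in $[c_1,C_1]$. Hence their log-determinants, and the block traces of their inverses, differ by $O(1)$.
\end{proof}

We can now define the central step of the reduction. From here on, $0<\eta\le1/(3C_1)$ and $\gamma<\kappa/2$.

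\begin{defn}[Planting Map]\label{def:plant}
The input is an admissible $\D$ and a matrix $\B\in\mathbb{R}^{M\times d}$. Put $\mb{Y}=\sqrt{1-\eta}\,\B$.
\begin{enumerate}
\item Draw $\tilde\A\sim\Phi$. Declare failure unless $\tilde\A$ satisfies (\ref{g1}).
\item Draw independent $M\times d$ matrices $\mb{F}$, with i.i.d. $\mathcal{N}(0,\K(\tilde\A)^{-1}-2\eta\I)$ columns, and $\mb{Z}$, with i.i.d. $\mathcal{N}(0,\eta)$ entries. Let $\Pi_j$ project onto the column space of $\mb{F}_j$, and put $\mb{F}_j'=\mb{F}_j+\Pi_j\mb{Z}_j$.
\item Put $\mb{S}_j=\mb{Y}_j^*\mb{Y}_j-(\mb{F}_j')^*\mb{F}_j'$. Declare failure unless every $\mb{S}_j$ is positive definite. Set
\[
\tilde{\mb{Y}}_j=\mb{F}_j'+\mb{O}_j\mb{S}_j^{1/2},
\]
where the columns of $\mb{O}_j$ are a uniformly random orthonormal $d$-tuple in the kernel of $\Pi_j$.
\item Now $\tilde{\mb{Y}}_j^*\tilde{\mb{Y}}_j=\mb{Y}_j^*\mb{Y}_j$. Draw $\U_j$ uniformly among the orthogonal matrices with $\U_j\tilde{\mb{Y}}_j=\mb{Y}_j$. Output $\tilde\A\U^*$, where $\U$ is block diagonal with blocks $\U_j$.
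\end{enumerate}
\end{defn}

Let $\Xi_\w$ be the law of the output when $\B$ is generated by (\ref{base}) from a fixed vector $\w$. It is a sub-probability measure, since the map may fail. Let $\mathbb{G}$ be the group of block-diagonal orthogonal matrices. For $\U\in\mathbb{G}$, the measure $\Xi_{\U\w}$ is the image of $\Xi_\w$ under $\A\mapsto\A\U^*$. Also $\K(\A\U^*)=\U\K(\A)\U^*$, so this map preserves $\mathcal{G}_\epsilon$.

\begin{lem}\label{lem:plant}
For each $\eta$ there is $\gamma>0$ with the following property. For every $a>0$ there are $a'>0$ and $\epsilon\in(0,\epsilon_1]$ such that, for large $M$, all admissible $\D$, all $\w\in\mathcal{S}_\epsilon$ and all measurable sets $\mathcal{E}$,
\[
\Xi_\w(\mathcal{E})\le e^{-aM}\quad\Longrightarrow\quad\Gamma_{\bu,\mb{0}}(\mathcal{E}\cap\mathcal{G}_\epsilon)\le e^{-a'M},\qquad\text{where }\bu=\D^{1/2}\w .
\]
\end{lem}

\begin{proof}
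We first replace $\w$ by a standard Gaussian vector $\w'$. For a function $h$ with values in $[0,1]$, define
\[
\mu(h)=\E\int h(\A,\w')\,\Xi_{\w'}(d\A),\qquad
\nu(h)=\int_{\mathcal{G}_\epsilon}\E\,h\big(\A,\K(\A)^{-1/2}\w'\big)\,\Phi(d\A).
\]
We claim that, for all sufficiently small $b$ and all $\epsilon\le\min\{b,\eta/2\}$,
\begin{equation}\label{compare}
\nu(h)\le e^{Cb^2M}\mu(h)^{1/2}+Ce^{-cb^2M}.
\end{equation}
Here the constants may depend on $\eta$ and $\gamma$.

With Gaussian $\w'$, the matrix $\B$ is standard Gaussian and independent of $\bth$. Moreover $\w'=\mb{Y}\bth+\sqrt\eta\,\g'$, where $\g'$ is standard Gaussian and independent of $(\B,\bth)$. Steps 1--3 use $\mb{Y}$ only through the Gram matrices of its blocks, and given these, $\mb{Y}$ is uniform on its $\mathbb{G}$-orbit. Hence $\U$ is Haar distributed on $\mathbb{G}$ and independent of $(\tilde\A,\tilde{\mb{Y}})$. The law of $(\tilde\A,\tilde{\mb{Y}})$ on the event of no failure is $\mathbb{G}$-invariant. It therefore equals the law of $(\tilde\A\U^*,\mb{Y})$ on that event. This gives the first of the identities
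\begin{align*}
\mu(h)&=\E\big[h(\tilde\A,\tilde{\mb{Y}}\bth+\sqrt\eta\,\g');\ \text{no failure}\big],\\
\nu(h)&=\E\big[h(\tilde\A,(\mb{F}+\mb{Z})\bth+\sqrt\eta\,\g');\ \tilde\A\in\mathcal{G}_\epsilon\big].
\end{align*}
The second holds because the three covariances add up to $\K(\tilde\A)^{-1}$.

Fix $\tilde\A\in\mathcal{G}_\epsilon$. By (\ref{g1}), (\ref{g2}) and the standard bounds on the extreme singular values of Gaussian matrices, with probability at least $1-Ce^{-d/2}$ we have, for all $j$,
\[
\|\mb{F}_j'\|\le\sqrt{(1-3\eta/2)M_j}+(2c_1^{-1/2}+3)\sqrt d,\qquad
s_{\min}(\mb{Y}_j)\ge\sqrt{(1-\eta)M_j}-2\sqrt d .
\]
Fix $\gamma$ so small that the first bound is below the second whenever $M_j\ge\kappa M$. Then there is no failure on this event.

In block $j$, the vectors $(\mb{F}+\mb{Z})\bth$ and $\tilde{\mb{Y}}\bth$ share the component $\mb{F}_j'\bth$. Their remaining components are $(\I-\Pi_j)\mb{Z}_j\bth$ and $\mb{O}_j\mb{S}_j^{1/2}\bth$. Given $(\tilde\A,\mb{F},\mb{F}',\mb{Y},\bth)$, each of these is rotationally invariant in the kernel of $\Pi_j$, independently over $j$. We may therefore couple them to point in the same direction.

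The squared length of the first component is $\eta$ times a chi-square variable with $M_j-d$ degrees of freedom. That of the second is $\|\mb{Y}_j\bth\|^2-\|\mb{F}_j'\bth\|^2$, and this difference has mean
\[
(1-\eta)M_j-\big[\Tr(\K(\tilde\A)^{-1})_{jj}-2\eta M_j+\eta d\big]=\eta(M_j-d)+O(\epsilon M).
\]
By Bernstein's inequality, both squared lengths are $\eta(M_j-d)+O(bM)$ outside an event of probability $Ce^{-cb^2M}$. The coupled vectors are then within distance $Cb\sqrt M$.

For any vectors $\mb{p},\mb{q}$ and any $k$ with values in $[0,1]$, the Cauchy-Schwarz inequality gives
\begin{equation}\label{shift}
\E k(\mb{p}+\sqrt\eta\,\g')\le e^{\|\mb{p}-\mb{q}\|^2/(2\eta)}\big(\E k(\mb{q}+\sqrt\eta\,\g')\big)^{1/2}.
\end{equation}
Applying (\ref{shift}) to the coupled vectors and then Jensen's inequality proves (\ref{compare}).

We now return to the fixed $\w$. Let $\w''$ be the vector whose blocks have the directions of those of $\w$ and the lengths of those of $\w'$. Choose
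\[
h(\A,\w')=\mathbb{I}(\w'\in\mathcal{S}_\epsilon)\,\PP_\U(\A\U^*\in\mathcal{E}),
\]
where $\U$ is uniform among the elements of $\mathbb{G}$ with $\U\w'=\w''$. If $\w'\in\mathcal{S}_\epsilon$, then $\|\w''-\w\|\le C\epsilon\sqrt M$. Equivariance, and (\ref{shift}) applied to the noise in (\ref{base}), give
\[
\mu(h)=\E\big[\Xi_{\w''}(\mathcal{E});\ \w'\in\mathcal{S}_\epsilon\big]\le e^{C\epsilon^2M-aM/2}.
\]
For $\nu(h)$, write the density of $\mathcal{N}(0,\K(\A)^{-1})$ relative to $\mathcal{N}(0,\I)$ and use invariance. With $\bu''=\D^{1/2}\w''$,
\[
\nu(h)=\E\bigg[\int_{\mathcal{E}\cap\mathcal{G}_\epsilon}\sqrt{\det\K(\A)}\,\exp\Big(\frac{\bar s\|\bu''\|^2}{2}-\frac{\|\A\bu''\|^2}{2\sigma^2}\Big)\Phi(d\A);\ \w'\in\mathcal{S}_\epsilon\bigg].
\]
Both $\|\bu\|^2$ and $\|\bu''\|^2$ equal $M(\bar E+O(\epsilon))$, and $\|\A\bu''\|^2=\|\A\bu\|^2+O(\epsilon M)$ on $\mathcal{G}_\epsilon$. By (\ref{g3}) and (\ref{gamma}), the integrand is at least $e^{-C\epsilon M}d\Gamma_{\bu,\mb{0}}/d\Phi$. Since $\w'\in\mathcal{S}_\epsilon$ w.h.p., (\ref{compare}) yields
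\[
\Gamma_{\bu,\mb{0}}(\mathcal{E}\cap\mathcal{G}_\epsilon)\le2e^{C\epsilon M}\big(e^{Cb^2M-aM/4}+Ce^{-cb^2M}\big).
\]
Choose $b$ small in terms of $a$, and then $\epsilon$ small in terms of $a$ and $b$.
\end{proof}

Next we connect $\Gamma_{\bu,\mb{0}}$ with the model (\ref{model}). Put $E_0=\E X^2$, $s_t=\delta/(\sigma^2+E_t)$ and $E_{t+1}=\mmse(s_t)$. Then $s_t$ increases strictly to $s_\infty$, and $E_t$ decreases strictly to $E_\infty$. Starting from $\m^0=\mb{0}$ and $\z^0=\y$, AMP computes
\[
\br^t=\m^t+\delta^{-1}\A^*\z^t,\qquad \m^{t+1}=f_{s_t}(\br^t),\qquad \z^{t+1}=\y-\A\m^{t+1}+\delta^{-1}s_tE_{t+1}\z^t .
\]
The functions $f_{s_t}$ act entrywise and are Lipschitz by regularity.

\begin{lem}[State evolution \cite{bm,fvrs}]\label{lem:se}
For fixed $T$, the empirical law of $(x_i,r_i^0,\dots,r_i^T)$ converges in probability, in the quadratic Wasserstein distance, to the law of $(X,R_0,\dots,R_T)$. Here $R_t=X+Z_t$, and $(Z_t)$ is a centered Gaussian vector independent of $X$. With $X_0=0$ and $X_{t+1}=f_{s_t}(R_t)$,
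\[
\delta\,\E Z_kZ_t=\sigma^2+\E(X-X_k)(X-X_t)=\lim_M\tfrac1N\langle\z^k,\z^t\rangle ,
\]
where the limit is in probability.
\end{lem}

The \emph{history} $\mathcal{H}$ consists of $\y$ and the vectors $\m^t,\z^t,\A\m^t,\A^*\z^t$ for $t\le T$. Let $\bP$ and $\Q$ project onto the spans of $\z^0,\dots,\z^T$ and of $\m^1,\dots,\m^T$, respectively. The history determines $\bP\A$, $\A\Q$ and
\[
\A_\mathcal{H}:=\bP\A+\bP^\perp\A\Q=\A-\bP^\perp\A\Q^\perp .
\]
Draw $M$ further independent copies of $R$, and arrange them into a vector $\bl$ whose entries have the same order as those of $\br^T$. Put $\m=f(\bl)$. Let $\pi_{\bl}$ be the product over $i$ of the laws of $X$ given $R=\ell_i$.

\begin{lem}\label{lem:cond}
(a) Given $(\mathcal{H},\bl,\x)$, the matrix $\A$ is distributed as $\A_\mathcal{H}+\bP^\perp\hat\A\Q^\perp$, where
\[
\hat\A\sim\Gamma_{\bu',\brho},\qquad\bu'=\Q^\perp\x,\qquad\brho=\bP^\perp(\y-\A\Q\x).
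\]
(b) There are numbers $\Delta=\Delta_T>0$, tending to zero as $T\to\infty$, with the following property for each large fixed $T$. W.h.p.,
\[
\|\bu'-(\x-\m)\|+\|\brho\|\le C\Delta\sqrt M
\qquad\text{and}\qquad
\frac{d\PP(\,\cdot\mid\mathcal{H},\bl)}{d\pi_{\bl}}(\x)\le2e^{C\Delta M},
\]
where $\PP(\,\cdot\mid\mathcal{H},\bl)$ is the conditional law of $\x$.
\end{lem}

\begin{proof}
(a) Consider a reference law under which $\x$, $\A\sim\Phi$ and a standard Gaussian $\y$ are independent. Given $\y$, the history is a sequence of adaptively chosen linear observations of $\A$. So, given $\mathcal{H}$, the matrix $\A$ is distributed as $\A_\mathcal{H}+\bP^\perp\hat\A\Q^\perp$ with a fresh $\hat\A\sim\Phi$.

The law (\ref{model}) is obtained by multiplying the reference law by a function of $\y$ and by $\exp(-\|\y-\A\x\|^2/2\sigma^2)$. We have
\[
\|\y-\A\x\|^2=\|\bP(\y-\A\x)\|^2+\|\brho-\bP^\perp\hat\A\bu'\|^2 .
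\]
The first term is determined by $(\mathcal{H},\x)$. Thus $\bP^\perp\hat\A$ has the same conditional law as it has under $\Gamma_{\bu',\brho}$. The vector $\bl$ is independent of $(\x,\A)$ given $\mathcal{H}$, so (a) follows.

Integrating out $\hat\A$ also shows that the density in (b) is proportional to $e^{\Psi(\x)}$, where
\begin{equation}\label{psi}
\Psi(\x)=-\frac{\|\bP(\y-\A\x)\|^2}{2\sigma^2}-\frac{\|\brho\|^2}{2\tau_{\bu'}^2}-\frac{\operatorname{rank}\bP^\perp}{2}\log\tau_{\bu'}^2-s_\infty\langle\bl,\x\rangle+\frac{s_\infty}{2}\|\x\|^2 .
\end{equation}

(b) We first show by induction on $t$ that $\E Z_kZ_t=1/s_t$ for $k\le t$. If this holds at $t$, then the differences $Z_k-Z_t$ are independent of $(X,Z_t)$. Hence $X_{t+1}=\E[X\mid R_0,\dots,R_t]$. It follows that $\E(X-X_k)(X-X_{t+1})=E_{t+1}$ for $k\le t+1$, which is the claim at $t+1$.

Consequently $\x-\m^{T+1}$ has inner product $o(M)$ with each $\br^t$ and $\m^t$ for $t\le T$. The same holds for $\A^*\z^t=\delta(\br^t-\m^t)$. The normalized Gram matrices of $(\m^t)_{1\le t\le T}$ and $(\z^t)_{0\le t\le T}$ converge to
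\[
(E_0-E_{\min(k,t)})_{k,t}\qquad\text{and}\qquad(\sigma^2+E_{\max(k,t)})_{k,t}.
\]
These limits are nonsingular because $E_t$ decreases strictly. Therefore $\Q(\x-\m^{T+1})$ and $\bP\A(\x-\m^{T+1})$ have norm $o(\sqrt M)$.

Now let $M\to\infty$ and then $T\to\infty$. The following three quantities tend to zero:
\begin{itemize}
\item $\|\m^{T+1}-\m^T\|^2/M$, whose limit in $M$ is $E_T-E_{T+1}$;
\item $\|\bl-\br^T\|/\sqrt M$, whose limit in $M$ is at most $|s_T^{-1/2}-s_\infty^{-1/2}|$, since sorting is an optimal coupling;
\item $\|f(\br^T)-\m^{T+1}\|^2/M$, whose limit in $M$ is $\E(X-f(R_T))^2-E_{T+1}$.
\end{itemize}
Since $f$ is Lipschitz, we can choose $\Delta_T\to0$ so that, w.h.p., $\|\m-\m^T\|\le\Delta\sqrt M$ and $\x$ lies in the set $\mathcal{C}=\mathcal{C}(\mathcal{H},\bl)$ defined by
\[
\|\Q(\x-\m)\|+\|\bP\A(\x-\m)\|\le\Delta\sqrt M,\qquad
|\langle\bl,\x-\m\rangle|+\big|\|\x\|^2-ME_0\big|\le\Delta M .
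\]
W.h.p. we also have $\|\bP\A\|,\|\A\Q\|\le C_0$ and $\|\y\|,\|\bl\|\le C\sqrt M$. We work with such $(\mathcal{H},\bl)$.

The vector $\m^T$ lies in the range of $\Q$, and $\y-\A\m^T$ lies in the range of $\bP$. Hence
\[
\bu'-(\x-\m)=\Q^\perp(\m-\m^T)-\Q(\x-\m),\qquad \brho=\bP^\perp\A\Q(\m^T-\x).
\]
This proves the first bound.

Under $\pi_{\bl}$, the entries of $\x-\m$ are independent and centered, with bounded variances. The matrices $\Q$ and $\bP\A$ have rank at most $T+1$. Moreover, when $\x$ is drawn from $\pi_{\bl}$, its entries are unconditionally a permutation of an i.i.d. sample from $\pi$. Chebyshev's inequality and the law of large numbers therefore give $\pi_{\bl}(\mathcal{C})\ge1/2$ w.h.p.

Finally, (\ref{psi}) depends on $\x$ only through $\bP\A\x$, $\Q\x$, $\langle\bl,\x\rangle$ and $\|\x\|^2$, and it varies by at most $C\Delta M$ over $\mathcal{C}$. For $\x\in\mathcal{C}$, the density $e^{\Psi(\x)}/\int e^\Psi d\pi_{\bl}$ is thus at most $e^{C\Delta M}/\pi_{\bl}(\mathcal{C})$.
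\end{proof}

\begin{proof}[Proof of the Main Theorem]
\emph{Part (i).} The number $s_\infty$ is the first point at which the smooth function $\delta/s-\mmse(s)$ descends to the level $\sigma^2$. Its derivative there is at most zero, and (\ref{stable}) says that it is negative. By Sard's theorem, this holds for almost every $\sigma$.

Fix a polynomial-time estimator and $0<\xi<E_\infty$. Take $\eta$ small in terms of $\xi$, as specified below, and take $\gamma$ from Lemma \ref{lem:plant}. The following polynomial-time algorithm receives an instance of the hidden direction problem, with labels $(\ell_i,V_i)$.
\begin{enumerate}
\item Choose $T$ uniformly from $\{1,\dots,\lceil\log M\rceil\}$. Generate an independent instance of (\ref{model}), run AMP on it, and keep only the history $\mathcal{H}$.
\item Permute the labels, together with the rows of $\B$, so that $\bl$ has the same order as $\br^T$. Put $\m=f(\bl)$ and $\D=\operatorname{diag}(V_i)$.
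\item If $\D$ is admissible, apply the planting map to $(\D,\B)$ and call its output $\hat\A$.
\item Run the estimator on $(\A_\mathcal{H}+\bP^\perp\hat\A\Q^\perp,\y)$ to obtain $\hat\x$. Output the unit vector $\hat\bth$ along $\B^*\D^{1/2}(\hat\x-\m)$.
\end{enumerate}
If a step fails, the output is arbitrary.

Let $\PP_{\rm sim}$ be the law of this experiment for a given $T$. In it we define $\bu=\D^{1/2}\w$ and $\x=\m+\bu$, where $\w$ is the permuted hidden vector of (\ref{base}). Let $\mathcal{A}$ be the event that $\hat\x$ is produced and $\|\hat\x-\x\|^2\le(E_\infty-\xi)M$.

We first show that $\mathcal{A}$ is exponentially unlikely under $\PP_{\rm sim}$. Outside an exponentially unlikely event,
\[
\big|\|\bu\|^2-E_\infty M\big|\le\xi M/2,\qquad \|\g\|\le2\sqrt M,\qquad\|\B\|\le5\sqrt M .
\]
Suppose these hold and $\mathcal{A}$ occurs, and put $\mb{e}=\hat\x-\m$. Then $\|\mb{e}-\bu\|^2\le\|\bu\|^2-\xi M/2$, so $\langle\mb{e},\bu\rangle\ge\xi M/4$ and $\|\mb{e}\|\le2\|\bu\|$. By (\ref{base}),
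\[
\langle\bth,\B^*\D^{1/2}\mb{e}\rangle=\sqrt{1-\eta}\,\langle\bu,\mb{e}\rangle+\sqrt\eta\,\langle\g,\D^{1/2}\mb{e}\rangle
\ge\Big(\frac{\xi\sqrt{1-\eta}}{4}-4\sqrt{2\eta\, v_{\max}E_\infty}\Big)M .
\]
We fix $\eta$ so that this is at least $\xi M/8$. Since $\|\B^*\D^{1/2}\mb{e}\|\le CM$, we obtain $\langle\hat\bth,\bth\rangle\ge c\xi$.

Hypothesis \ref{hyp} applies to the single algorithm above, and conditioning on $T$ costs a factor $\lceil\log M\rceil$. Hence there is $a>0$, \emph{independent of $T$}, such that for each fixed $T$ and all large $M$,
\begin{equation}\label{simsmall}
\PP_{\rm sim}(\mathcal{A})\le e^{-2aM}.
\end{equation}

Let $a'$ and $\epsilon$ be given by Lemma \ref{lem:plant} for this $a$. Let $\Omega$ consist of $(\mathcal{H},\bl,\x,\D)$ and the internal randomness of the estimator. It determines $\bu=\x-\m$, $\w=\D^{-1/2}\bu$, and the set
\[
\mathcal{E}(\Omega)=\Big\{\hat\A:\ \big\|\hat\x(\A_\mathcal{H}+\bP^\perp\hat\A\Q^\perp,\y)-\x\big\|^2\le(E_\infty-\xi)M\Big\}.
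\]
For admissible $\D$, we have $\PP_{\rm sim}(\mathcal{A}\mid\Omega)=\Xi_\w(\mathcal{E}(\Omega))$.

Call $\Omega$ \emph{bad} if $\D$ is not admissible, or $\w\notin\mathcal{S}_\epsilon$, or $\Xi_\w(\mathcal{E}(\Omega))>e^{-aM}$. Bernstein's inequality bounds the probability of the first two cases. Markov's inequality and (\ref{simsmall}) bound that of the third. Therefore
\[
\PP_{\rm sim}(\Omega\text{ is bad})\le e^{-a''M}
\]
for large $M$, with $a''>0$ independent of $T$.

We now pass to the true model (\ref{model}), with law $\PP$. Construct $\mathcal{H}$ and $\bl$ as in Lemma \ref{lem:cond}. Draw the $V_i$ independently from the law of $V$ given $(X,R)=(x_i,\ell_i)$. This defines $\Omega$ under $\PP$.

The pair $(\mathcal{H},\bl)$ has the same law in both experiments, and so does $\D$ given $(\mathcal{H},\bl,\x)$. The two laws of $\Omega$ differ only in the law of $\x$ given $(\mathcal{H},\bl)$, which is $\pi_{\bl}$ under $\PP_{\rm sim}$. Lemma \ref{lem:cond}(b) gives
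\[
\PP(\Omega\text{ is bad})\le o(1)+2e^{(C\Delta-a'')M}.
\]

Suppose that $\Omega$ is not bad and that $\|\bu'-\bu\|+\|\brho\|\le C\Delta\sqrt M$. The latter holds w.h.p. By (\ref{gamma}), we have $d\Gamma_{\bu',\brho}/d\Gamma_{\bu,\mb{0}}\le e^{C\Delta M}$ on $\mathcal{G}_\epsilon$. Provided that $C\Delta\le\epsilon_1$, Lemmas \ref{lem:cond}(a), \ref{lem:rmt} and \ref{lem:plant} give
\begin{align*}
\PP\big(\|\hat\x-\x\|^2\le(E_\infty-\xi)M\,\big|\,\Omega\big)
&=\Gamma_{\bu',\brho}(\mathcal{E}(\Omega))\\
&\le\Gamma_{\bu',\brho}(\mathcal{G}_\epsilon^c)+e^{C\Delta M}\,\Gamma_{\bu,\mb{0}}(\mathcal{E}(\Omega)\cap\mathcal{G}_\epsilon)\\
&\le o(1)+e^{(C\Delta-a')M}.
\end{align*}
None of $C$, $a'$, $a''$ and $\epsilon_1$ depends on $T$. Fixing $T$ so large that $C\Delta_T<\min\{a',a'',\epsilon_1\}$ proves (i).

\medskip
\emph{Part (ii).} Suppose that $\delta>\delta(\pi)$. By (\ref{fixed}), $s_\infty\sigma^2\ge\delta-\delta(\pi)$, so $s_\infty\to\infty$ as $\sigma\to0$. For a mixture of a discrete law and an absolutely continuous law, $s\,\mmse(s)$ tends to the weight of the continuous part as $s\to\infty$ \cite[Theorem 2]{wv}. Thus $s_\infty E_\infty\to1/\beta$ and $s_\infty\sigma^2\to\delta-1/\beta$. Hence
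\[
\frac{E_\infty}{\sigma^2}\longrightarrow\frac{1/\beta}{\delta-1/\beta}=\frac{\alpha}{1-\alpha}.
\]
Use the estimator $\m^T$, projected onto the ball of radius $\sqrt{2ME_0}$. The projection is inactive w.h.p., and it makes the normalized squared error uniformly integrable. By Lemma \ref{lem:se}, the mean squared error per coordinate tends to $E_T$. This is arbitrarily close to $E_\infty$ for large fixed $T$.

Suppose that $\delta<\delta(\pi)$. Choose $s'$ with $s'\mmse(s')>\delta$, and put $e_0=\mmse(s')$. At every noise level, (\ref{fixed}) has a solution below $s'$, so $E_\infty\ge e_0$. Given $\sigma$, choose $\sigma'\in(0,\sigma]$ at which (\ref{stable}) holds. An estimator for level $\sigma$ gives one for level $\sigma'$ with the same error, by adding independent noise to $\y$. Part (i) then gives the lower bound $e_0$.

\medskip
\emph{Part (iii).} The number $s\,\mmse(s)$ is the value of $\mmse(1)$ for the law of $\sqrt sX$. Hence $\delta(\pi)\le\mathcal{R}(1/\beta)$ for all $\pi\in\mathcal{P}_\beta$.

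For the opposite inequality, let $p_k(r)=(2\pi)^{-1/2}\,\E\big[X^ke^{-(r-X)^2/2}\big]$, where $\pi$ in the normalizing factor is the usual constant. Then
\[
\mmse(1)=\int\big(p_2-p_1^2/p_0\big)\,dr .
\]
The integrand is nonnegative, and for each $r$ it is continuous under weak convergence of the prior. By Fatou's lemma, $\mmse(1)$ is weakly lower semicontinuous in the prior. Since $\mathcal{P}_\beta$ is weakly dense in the class defining $\mathcal{R}(1/\beta)$, we conclude that
\[
\sup_{\pi\in\mathcal{P}_\beta}\delta(\pi)=\mathcal{R}(1/\beta).
\]
Part (iii) now follows from (ii), because $\delta=1/(\alpha\beta)$ and $e_G\to0$ as $\sigma\to0$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{babadi} B. Babadi, N. Kalouptsidis, and V. Tarokh. Asymptotic achievability of the Cram\'er-Rao bound for noisy compressive sampling. \emph{IEEE Trans. Signal Process.}, 57(3), 2009.
\bibitem{comment} B. Babadi, N. Kalouptsidis, and V. Tarokh. Comment on ``Asymptotic achievability of the Cram\'er-Rao bound for noisy compressive sampling.'' arXiv:1509.04375, 2015.
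\bibitem{wv} Y. Wu and S. Verd\'u. Optimal phase transitions in compressed sensing. \emph{IEEE Trans. Inf. Theory}, 58(10), 2012. arXiv:1111.6822.
\bibitem{dmm} D. L. Donoho, A. Maleki, and A. Montanari. Message-passing algorithms for compressed sensing. \emph{Proc. Natl. Acad. Sci.}, 106(45), 2009.
\bibitem{bm} M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. \emph{IEEE Trans. Inf. Theory}, 57(2), 2011.
\bibitem{kmssz} F. Krzakala, M. M\'ezard, F. Sausset, Y. F. Sun, and L. Zdeborov\'a. Statistical-physics-based reconstruction in compressed sensing. \emph{Phys. Rev. X}, 2, 2012.
\bibitem{djm} D. L. Donoho, A. Javanmard, and A. Montanari. Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing. \emph{IEEE Trans. Inf. Theory}, 59(11), 2013.
\bibitem{cm} M. Celentano and A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. \emph{Ann. Statist.}, 50(1), 2022.
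\bibitem{cmw} M. Celentano, A. Montanari, and Y. Wu. The estimation error of general first order methods. \emph{COLT}, 2020.
\bibitem{fp} A. S. Bandeira, A. El Alaoui, S. B. Hopkins, T. Schramm, A. S. Wein, and I. Zadik. The Franz-Parisi criterion and computational trade-offs in high dimensional statistics. arXiv:2205.09727, 2022.
\bibitem{fjsw} D. Fu, C. Jones, Y. Sohn, and A. S. Wein. Degree-$o(n)$ optimality of approximate message passing. arXiv:2611.35830, 2026.
\bibitem{zwj} Y. Zhang, M. J. Wainwright, and M. I. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. arXiv:1402.1918, 2014.
\bibitem{kkmr} J. Kelner, F. Koehler, R. Meka, and D. Rohatgi. Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409, 2024.
\bibitem{bdt} R.-D. Buhai, J. Ding, and S. Tiegel. Computational-statistical gaps for improper learning in sparse linear regression. arXiv:2402.14103, 2024.
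\bibitem{gvv} A. Gupte, N. Vafa, and V. Vaikuntanathan. Sparse linear regression and lattice problems. \emph{TCC}, 2024.
\bibitem{dks} I. Diakonikolas, D. M. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}, 2017.
\bibitem{dplb} A. Damian, L. Pillaud-Vivien, J. D. Lee, and J. Bruna. Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529, 2024.
\bibitem{bolt} E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington-Kirkpatrick model. \emph{Comm. Math. Phys.}, 325, 2014.
\bibitem{bkw} A. S. Bandeira, D. Kunisky, and A. S. Wein. Computational hardness of certifying bounds on constrained PCA problems. \emph{ITCS}, 2020.
\bibitem{gwsv} D. Guo, Y. Wu, S. Shamai, and S. Verd\'u. Estimation in Gaussian noise: Properties of the minimum mean-square error. \emph{IEEE Trans. Inf. Theory}, 57(4), 2011.
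\bibitem{djohnm} D. L. Donoho, I. Johnstone, and A. Montanari. Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising. \emph{IEEE Trans. Inf. Theory}, 59(6), 2013.
\bibitem{zswb} I. Zadik, M. J. Song, A. S. Wein, and J. Bruna. Lattice-based methods surpass sum-of-squares in clustering. \emph{COLT}, 2022.
\bibitem{dj} D. L. Donoho and I. M. Johnstone. Minimax risk over $\ell_p$-balls for $\ell_q$-error. \emph{Probab. Theory Related Fields}, 99, 1994.
\bibitem{toh} C. Thrampoulidis, S. Oymak, and B. Hassibi. Regularized linear regression: A precise analysis of the estimation error. \emph{COLT}, 2015.
\bibitem{rm} F. Rubio and X. Mestre. Spectral convergence for a general class of random matrices. \emph{Statist. Probab. Lett.}, 81(5), 2011.
\bibitem{fvrs} O. Y. Feng, R. Venkataramanan, C. Rush, and R. J. Samworth. A unifying tutorial on approximate message passing. \emph{Found. Trends Mach. Learn.}, 15(4), 2022.
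\end{thebibliography}

\end{document}
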